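# Least Variance Inflation of Differentially Private Bell Polynomial Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampling with a Bell polynomial distribution is made $\epsilon$-differentially private by adding dummies to a population. The dummies determine its bias, and the choice of the distribution determines the factor by which it inflates the multinomial variance. Hoshino (2023) characterizes privacy under two monotonicity assumptions and recommends quasi-multinomial sampling. We remove both assumptions for three or more cells. We then minimize the inflation over the whole family, for large samples at a fixed sampling fraction $f$. The minimum is found exactly when the least dummy $\gamma$ satisfies $1/(e^\epsilon-1)<\gamma\le 1/(e^{\epsilon/2}-1)$, and asymptotically as $\gamma\to\infty$. For every $\epsilon>1$, an explicit design has a strictly smaller limiting inflation than quasi-multinomial sampling, with the dummies that the latter needs. For $f<\epsilon$, a number of dummies logarithmic in $1/\delta$ is necessary and sufficient for inflation $1+\delta$ as $\delta\to0$, and we determine this number up to an additive constant.

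*Keywords: Cluster sampling, Gibbs partition, Overdispersion, Synthetic data*

## 1 Introduction

An agency that releases microdata needs a mask whose output is again a file of individuals. Random sampling is such a mask, since sample frequencies are nonnegative integers with a prescribed total. It also has simple moments, from which a user can assess the error of any aggregate of cells.

Differential privacy (Dwork et al., 2006) requires that even an empty cell can be sampled. Hence dummies are added to the population, at the cost of bias. For the Dirichlet-multinomial mask of Machanavajjhala et al. (2008), the dummies must be proportional to the sample size $m$. Quick (2021) extends this mask to a Poisson-gamma model.

Recent studies of such masks mostly relax the privacy criterion. Jackson et al. (2024) obtain approximate guarantees for Poisson synthesis. Vithana et al. (2026) optimize, under approximate privacy, the distribution that is mixed with a histogram before independent sampling. Menicucci et al. (2026) study Pitman–Yor sampling, and their pure guarantees concern its Dirichlet-multinomial case.

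The closest work to ours is Hoshino (2023), who retains pure privacy and samples with the Bell polynomial distribution (BPD) of Hoshino (2021). That work gives a necessary and sufficient condition for privacy when the Bell polynomials are monotone in two senses. It deduces that quasi-multinomial sampling needs only bounded dummies if $\epsilon>1$, although it needs order $\sqrt m$ if $\epsilon=1$ and order $m$ if $\epsilon<1$. To our knowledge, no better member of the family has been proposed.

The saving has a price. At sampling fraction $f$, quasi-multinomial sampling multiplies the multinomial variance by about $(1+f)^2$. How much of this price is unavoidable has not been known.

We study this question over all BPDs. After removing the monotonicity assumptions, we find the least large-sample inflation exactly for few dummies and asymptotically for many dummies. Our designs exist for every $\epsilon>0$, and each is private for all $m$ at once. In particular, when $f<\epsilon$, dummies that do not grow with $m$ bring the variance arbitrarily close to that of simple random sampling with replacement.

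Section 2 fixes notation and recalls the known results. Section 3 gives the general privacy condition and treats many dummies. Section 4 treats few dummies by a design that we call saturated sampling, and compares it with quasi-multinomial sampling. Section 5 discusses the scope of the results. The proofs are deferred to the Appendix.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and $[z^k]F$ for the coefficient of $z^k$ in $F$. The relation $a\sim b$ means $a/b\to1$. The budget $\epsilon>0$ is fixed throughout.

### 2.1 Differential privacy

A population of $n\ge1$ individuals in $J\ge2$ cells has frequencies $\vec n=(n_1,\dots,n_J)$. A mask releases nonnegative integers $\vec m=(m_1,\dots,m_J)$ with a fixed sum $m$.

**Definition 1** *A mask is $\epsilon$-DP if $\mathrm P(\vec m;\vec n)\le e^\epsilon\,\mathrm P(\vec m;\vec n')$ for all $\vec m$, whenever $\vec n'$ arises from $\vec n$ by moving one individual to another cell.*

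Cell $j$ receives a dummy $\gamma_j>0$ that does not depend on $\vec n$. Put

$$\gamma=\min_j\gamma_j,\qquad q=1+\frac1\gamma,\qquad \lambda=n+\sum_j\gamma_j,\qquad \pi_j=\frac{n_j+\gamma_j}{\lambda}.$$

We call $m/\lambda$ the sampling fraction.

### 2.2 Bell polynomials

Let $\mathcal S$ be the set of formal power series $W(z)=\sum_{i\ge1}\nu_iz^i$ with $\nu_1>0$ and all $\nu_i\ge0$. For $W\in\mathcal S$ and $\mu>0$, define

$$b_k(\mu)=[z^k]e^{\mu W(z)},\qquad R_k(\mu)=\frac{b_k(\mu+1)}{b_k(\mu)}.$$

Then $k!\,b_k(\mu)$ is the Bell polynomial $B_k(\mu,\boldsymbol w)$ of the sequence $w_i=i!\,\nu_i$. *BPD sampling* is the mask

$$\mathrm P(\vec m;\vec n)=\frac1{b_m(\lambda)}\prod_{j=1}^Jb_{m_j}(n_j+\gamma_j).\tag{1}$$

Replacing $W(z)$ by $W(tz)$, $t>0$, changes neither (1) nor $R_k$. Multinomial sampling has $W=z$. Quasi-multinomial sampling has $W=Q:=\sum_i i^{i-1}z^i/i!$.

We use the description of (1) by a Gibbs partition; see Pitman (2006, Chapter 1). Draw a partition $\{A_1,\dots,A_K\}$ of $[m]$ with probability $\lambda^K\prod_aw_{|A_a|}/B_m(\lambda,\boldsymbol w)$. Then send each block independently to a cell, choosing cell $j$ with probability $\pi_j$. The resulting frequencies obey (1). This gives the moments obtained by Hoshino (2021), namely $\mathrm E(m_j)=m\pi_j$ and $\mathrm{Var}(m_j)=m\pi_j(1-\pi_j)\phi$, where

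$$\phi=\phi(m,\lambda,W)=\frac1m\mathrm E\sum_a|A_a|^2=1+\frac\lambda m\sum_{i=2}^mi(i-1)\nu_i\frac{b_{m-i}(\lambda)}{b_m(\lambda)}.\tag{2}$$

The same *variance inflation* $\phi$ applies to every union of cells. Since the mean does not involve $W$, minimizing $\phi$ for given dummies minimizes the mean squared errors of all sample proportions simultaneously.

**Proposition 1 (Hoshino, 2023, Theorem 4)** *Suppose that $R_k(\mu)$ is nondecreasing in $k$ and nonincreasing in $\mu$. Then (1) is $\epsilon$-DP if and only if $R_m(\gamma)\le e^\epsilon$.*

For $W=Q$ we have $k!\,b_k(\mu)=\mu(\mu+k)^{k-1}$, and $R_m(\gamma)$ increases to $qe$. Thus quasi-multinomial sampling is private for all $m$ exactly when

$$\epsilon>1,\qquad \gamma\ge 1/(e^{\epsilon-1}-1).\tag{3}$$

This limit agrees with Table 1 of Hoshino (2023); the first case of Theorem 6 there contains a misprint.

## 3 Theory of Optimal BPD Sampling

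### 3.1 The general privacy condition

Both assumptions of Proposition 1 can be dropped.

**Theorem 1** *Let $W\in\mathcal S$. BPD sampling is $\epsilon$-DP if*

$$\max_{k\in[m]}R_k(\gamma)\le e^\epsilon,\tag{4}$$

*and (4) is necessary when $J\ge3$. The left side of (4) is nonincreasing in $\gamma$. In particular, the first assumption of Proposition 1 implies the second.*

The maximum cannot be omitted. For $W=z+tz^m$ with $m\ge3$, we have $R_m(\gamma)\to q$ as $t\to\infty$, whereas $R_{m-1}(\gamma)=q^{m-1}$.

**Definition 2** *A series $W\in\mathcal S$ is $(\gamma,m)$-private if (4) holds, and $\gamma$-private if (4) holds for all $m$. The least variance inflation is*

$$\Phi(m,\lambda,\gamma)=\inf\{\phi(m,\lambda,W):W\text{ is }(\gamma,m)\text{-private}\}.$$

Because $R_1(\gamma)=q<R_2(\gamma)$, no series qualifies for $m\ge2$ unless $q<e^\epsilon$. We therefore assume $\gamma>1/(e^\epsilon-1)$ from now on. Our lower bounds allow $W$ to depend on $m$ and $\lambda$. Our upper bounds are all obtained with $\gamma$-private series.

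### 3.2 Sampling with many dummies

First let $0<f<\epsilon$. When $\epsilon>1$, this covers every sample that is no larger than the population. Put

$$I=\epsilon\log\frac\epsilon f-\epsilon+f>0,\qquad \kappa=\frac{\epsilon}{\log q},$$

$$C_\gamma=\frac{(\epsilon-f)^2(f/\epsilon)^{(1+\epsilon)/2}}{f(1-e^{f-\epsilon})}\,\max_{k\in\mathbb Z}\,(k-\kappa)(f/\epsilon)^{k-\kappa}.$$

The last maximum lies between $(f/\epsilon)^2$ and $1/\log(\epsilon/f)$. Hence $C_\gamma$ stays between two positive constants as $\gamma$ varies.

**Theorem 2** *Fix $f\in(0,\epsilon)$.*

*(i) For each $s>0$ and all sufficiently large $\gamma$, the series*

$$W(z)=fz+\frac{e^{-\gamma I}}{\gamma^2}\left\{\frac{(1+s)fC_\gamma}{(\epsilon-f)^2}\,z^{\lfloor(\epsilon-f)\gamma\rfloor}+\sum_{i\ge2}\frac{z^i}{i^4}\right\}\tag{5}$$

*is $\gamma$-private, and $\phi(m,\lambda,W)\le1+(1+2s)C_\gamma e^{-\gamma I}$ whenever $m\le f\lambda$.*

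*(ii) If $\gamma\to\infty$ and $m/\gamma^2\to\infty$, then*

$$\Phi(m,m/f,\gamma)-1\sim C_\gamma e^{-\gamma I}.$$

The term $fz$ alone gives multinomial sampling, which violates (4) at frequencies above $\kappa\approx\epsilon\gamma$. The second term of (5) lets such a frequency arise from about $f\gamma$ ordinary draws and one cluster. The last term protects still larger frequencies at negligible cost. Its use follows the known principle that a Gibbs partition with heavy-tailed weights puts its excess into one block; see Stufler (2016).

As $\Phi$ is nonincreasing in $\gamma$, we can invert Theorem 2(ii) by applying it at $\gamma=I^{-1}\log(1/\delta)\pm c$ for a large constant $c$.

**Corollary 1** *Fix $f\in(0,\epsilon)$. If $\delta\to0$ and $m/\log^2(1/\delta)\to\infty$, then*

$$\inf\{\gamma:\Phi(m,m/f,\gamma)\le1+\delta\}=\frac{\log(1/\delta)}{\epsilon\log(\epsilon/f)-\epsilon+f}+O(1).$$

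For $f>\epsilon$, no number of dummies removes the inflation. Define

$$g(r)=\max_{d=0,1,2,\dots}\left\{2d+1-\frac{d(d+1)}r\right\},\qquad r>0.$$

The maximum is attained at $d=\lfloor r\rfloor$. The function $g$ is continuous and nondecreasing, and equals $1$ on $(0,1]$. It satisfies $g(r)\ge r$, with equality at integers.

**Theorem 3** *For all $m$ and $\lambda\ge\gamma$,*

$$\Phi(m,\lambda,\gamma)\ge g\!\left(\frac m\epsilon\log\Big(1+\frac1\lambda\Big)\right).\tag{6}$$

*Moreover, for every $f>0$,*

$$\lim_{\gamma\to\infty}\limsup_{m\to\infty}\big|\Phi(m,m/f,\gamma)-g(f/\epsilon)\big|=0.$$

By (6), the effective sample size $m/\phi$ of a $(\gamma,m)$-private design never exceeds $\epsilon(\lambda+1/2)$, however many records are released.

## 4 Saturated Sampling

When there are many cells, bias forces $\gamma$ to be small. We now fix $\gamma>1/(e^\epsilon-1)$ and put

$$\theta=\epsilon-\log q,\qquad\beta=\min\Big\{\gamma,\frac1{e^\theta-1}\Big\},\qquad G(u)=\int_0^ue^{\beta v}\,\frac{e^\theta-e^v}{e^\theta-1}\,dv.$$

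We have $\beta=\gamma$ exactly when

$$\frac1{e^\epsilon-1}<\gamma\le\frac1{e^{\epsilon/2}-1}.\tag{7}$$

Let $T$ be the power series with $T(0)=0$ and $G(T(z))=z$. Expanding $G$ gives a recursion for its coefficients:

$$T=z+\sum_{l\ge2}\frac{(\beta+1)^{l-1}-e^\theta\beta^{l-1}}{(e^\theta-1)\,l!}\,T^l.\tag{8}$$

We call (1) with $W=T$ *saturated sampling*, because under (7) it has $R_k(\gamma)=e^\epsilon$ for all $k\ge2$. Making privacy constraints tight is an idea familiar from the geometric mechanism (Ghosh et al., 2012). Here it describes every private design.

**Theorem 4** *The series $T$ belongs to $\mathcal S$, and $T\circ V$ is $\gamma$-private for every $V\in\mathcal S$. Conversely, under (7), every $(\gamma,m)$-private series agrees up to degree $m$ with $T\circ V$ for some $V\in\mathcal S$.*

The constraints (4) thus disappear under (7), and only the free series $V$ remains to be chosen. For $0<u<\theta$, let

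$$x(u)=\frac{G(u)}{G'(u)},\qquad h(u)=-\frac{G''(u)}{G'(u)}=\frac1{e^{\theta-u}-1}-\beta.$$

Since $h\ge0$, $x'=1+xh$ and $G'(\theta)=0$, the function $x$ increases from $0$ to $\infty$. Define

$$\Psi(f)=\min\left\{g\!\left(\frac f{x(u)}\right)+fh(u):0<u<\theta,\ x(u)\le f\right\}.\tag{9}$$

The minimum exists because the objective is continuous and diverges as $u\to0$.

**Theorem 5** *Fix $\gamma>1/(e^\epsilon-1)$, and let $m\to\infty$ with $m/\lambda\to f\in(0,\infty)$. Then $\limsup\Phi(m,\lambda,\gamma)\le\Psi(f)$, and the value $\Psi(f)$ is approached by series $T\circ V$ with polynomial $V$. Under (7),*

$$\lim\Phi(m,\lambda,\gamma)=\Psi(f).$$

**Corollary 2** *Let $\epsilon>1$, and let $\gamma=1/(e^{\epsilon-1}-1)$ be the least dummy in (3). If $m\to\infty$ and $m/\lambda\to f\in(0,\infty)$, then*

$$\lim\phi(m,\lambda,Q)=(1+f)^2>\Psi(f).$$

*For $\epsilon\ge2$ this $\gamma$ satisfies (7), so that no BPD improves on $\Psi(f)$ in the limit.*

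Table 1 evaluates (9) numerically at the budget $\epsilon=7$ used by Hoshino (2023). The two rows have the same dummies and hence the same bias.

Table 1: Limiting variance inflation ($\epsilon=7$, $\gamma\approx.00248$)

| $f$ | 0.1 | 0.5 | 1 |
|---|---|---|---|
| Quasi-multinomial | 1.21 | 2.25 | 4.00 |
| Optimum $\Psi(f)$ | 1.07 | 1.62 | 3.21 |

All of our designs are BPDs, so they can be drawn cell by cell with Algorithm 1 of Hoshino (2023).

## 5 Concluding Discussion

At a fixed sampling fraction, the inflation of quasi-multinomial sampling tends to $(1+f)^2$ whatever the dummies are. A design fitted to its dummies is already better at the least value in (3). If $f<\epsilon$, its excess variance then falls exponentially as dummies are added.

Our optimality statements concern BPD sampling. Masks outside this family, such as discrete Laplace noise, can have a much smaller variance in large cells, but they need further processing before they yield microdata.

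Two questions remain within the family. For fixed $\gamma>1/(e^{\epsilon/2}-1)$, Theorems 3 and 5 bound the limiting inflation without determining it. For $f\ge\epsilon$, we have not determined the rate of convergence in Theorem 3.

## Appendix—Proofs

We prepare two lemmas. The first is a standard saddle-point estimate; compare Flajolet and Sedgewick (2009, Chapter VIII).

**Lemma 1** *Let $W\in\mathcal S$ have radius of convergence greater than $t>0$, and let $tW'(t)=f$. If $m\to\infty$ and $m/\lambda\to f$, then $\phi(m,\lambda,W)\to1+t^2W''(t)/f$.*

*Proof.* Choose $t_m\to t$ with $t_mW'(t_m)=m/\lambda$. Let $S$ be compound Poisson with $\mathrm P(S=k)=b_k(\lambda)t_m^ke^{-\lambda W(t_m)}$. It has mean $m$, and $(S-m)/\sqrt\lambda$ is asymptotically normal with variance $\sigma^2=f+t^2W''(t)$. The characteristic function of $S$ at $y\in[-\pi,\pi]$ has modulus at most $\exp\{-\lambda\nu_1t_m(1-\cos y)\}$.

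Fourier inversion and dominated convergence show that $\sqrt\lambda\sup_k\mathrm P(S=k)$ is bounded, and that $\sqrt\lambda\,\mathrm P(S=m-i)\to(2\pi\sigma^2)^{-1/2}$ for each fixed $i$. Hence

$$\frac{b_{m-i}(\lambda)}{b_m(\lambda)}=t_m^i\,\frac{\mathrm P(S=m-i)}{\mathrm P(S=m)}$$

tends to $t^i$ and is $O(t_m^i)$ uniformly in $i$. Dominated convergence in (2) finishes the proof. □

Let $X$ be a positive integer-valued random variable with mean $r$. Since $(X-d)(X-d-1)\ge0$ for every integer $d$,

$$\mathrm EX^2/\mathrm EX\ge g(r),\tag{10}$$

with equality exactly when $X$ is concentrated on two consecutive integers. For each $r\ge1$, the bound is approached by bounded $X$ with mean $r$ and $\mathrm P(X=1)>0$. For $r<2$, use the law on $\{1,2\}$. Otherwise, mix a small mass at $1$ with a law on two consecutive integers whose mean is slightly above $r$.

**Lemma 2** *If $U$ is $\gamma$-private and $V\in\mathcal S$, then $U\circ V$ is $\gamma$-private. Suppose also that $U$ has radius of convergence greater than $t>0$, and put $x=tU'(t)$. Let $V(z)=t\,\mathrm Ez^X$ have radius greater than $1$, with $\mathrm EX=f/x$. Then, as $m\to\infty$ and $m/\lambda\to f$,*

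$$\phi(m,\lambda,U\circ V)\to\frac{\mathrm EX^2}{\mathrm EX}+\frac{ft^2U''(t)}{x^2}.\tag{11}$$

*Consequently, whenever $x\le f$,*

$$\limsup\Phi(m,\lambda,\gamma)\le g(f/x)+ft^2U''(t)/x^2.\tag{12}$$

*Proof.* Privacy of $U$ means that $e^{\epsilon+\gamma U}-e^{(\gamma+1)U}$ has nonnegative coefficients. Substituting $V$ preserves this property. For $W=U\circ V$, the chain rule gives $W'(1)=f$ and

$$W''(1)=t^2U''(t)(f/x)^2+x\,\mathrm EX(X-1).$$

Lemma 1 yields (11). The remark after (10) then yields (12), with polynomial $V$. □

### Proof of Theorem 1

Multiplying generating functions gives, for $\mu>0$,

$$R_k(\gamma+\mu)=\frac{\sum_{i=0}^kR_i(\gamma)\,b_i(\gamma)b_{k-i}(\mu)}{\sum_{i=0}^kb_i(\gamma)b_{k-i}(\mu)}\le\max_{0\le i\le k}R_i(\gamma).$$

As $R_0=1\le R_i$, the left side of (4) is nonincreasing in $\gamma$. If $R_k$ is nondecreasing in $k$, that side equals $R_m(\gamma)$. This proves the last assertion.

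If one individual moves from cell $a$ to cell $c$, then

$$\frac{\mathrm P(\vec m;\vec n)}{\mathrm P(\vec m;\vec n')}=\frac{R_{m_a}(n_a-1+\gamma_a)}{R_{m_c}(n_c+\gamma_c)}.$$

The denominator is at least $1$, and $n_a-1+\gamma_a\ge\gamma$. Hence (4) suffices.

For necessity, choose $a$ with $\gamma_a=\gamma$, and take $n_a=1$, $m_a=k$ and $m_c=0$. Put the other $m-k$ samples in a third cell. The ratio is then $R_k(\gamma)$. □

### Proof of Theorem 2

Limits are taken as $\gamma\to\infty$, and constants depend only on $\epsilon$, $f$ and $s$. Let $p(l)=e^{-f\gamma}(f\gamma)^l/l!$. For any $W\in\mathcal S$ with $\nu_1=f$, expanding the exponentials gives

$$D_k:=e^{-f\gamma}\{b_k(\gamma+1)-e^\epsilon b_k(\gamma)\}=\sum_{r\ge0}\frac{\gamma^r}{r!}\sum\nu_{i_1}\cdots\nu_{i_r}\,p(l)\,(q^{l+r}-e^\epsilon).\tag{13}$$

The inner sum runs over $l\ge0$ and $i_1,\dots,i_r\ge2$ with $l+i_1+\dots+i_r=k$. Condition (4) says that $D_k\le0$ for $k\le m$. Since $q^\kappa=e^\epsilon$, a term can be positive only if $l+r>\kappa$.

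*Step 1: the term $r=0$.* We have $\kappa=\epsilon\gamma+\epsilon/2+o(1)$. By Stirling's formula, uniformly for bounded $k-\kappa$,

$$p(k)\sim\frac{e^{-\gamma I}}{\sqrt{2\pi\epsilon\gamma}}\Big(\frac f\epsilon\Big)^{k-\kappa+\epsilon/2},\qquad q^k-e^\epsilon=(1+o(1))\,e^\epsilon\,\frac{k-\kappa}\gamma.$$

For $k>\kappa$, successive values of $k^4p(k)q^k$ have ratio $(1+1/k)^4f(\gamma+1)/(k+1)$. For large $\gamma$ this is at most a constant $\rho<1$. Therefore

$$(k/\gamma)^4p(k)q^k=O\big(\gamma^{-1/2}e^{-\gamma I}\rho^{k-\kappa}\big)\qquad(k>\kappa).\tag{14}$$

Also $q^k-e^\epsilon\le q^k(k-\kappa)/\gamma$ for $k>\kappa$. It follows that $A:=\max_kp(k)(q^k-e^\epsilon)$ is attained at some $k^*=\kappa+O(1)$, and that

$$A\sim HC_\gamma e^{-\gamma I},\qquad\text{where }H:=\frac{f(e^\epsilon-e^f)}{(\epsilon-f)^2\,\gamma\sqrt{2\pi f\gamma}}.\tag{15}$$

*Step 2: privacy of (5).* For this series,

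$$Z:=\sup_{i\ge2}i^4\nu_i=O(\gamma^2e^{-\gamma I}),\qquad N:=\sum_{i\ge2}\nu_i=O(\gamma^{-2}e^{-\gamma I}).$$

Consider the positive terms of (13) with $r\ge1$. The largest of $i_1,\dots,i_r$ is at least $k/(l+r)$, so its coefficient is at most $Z(l+r)^4k^{-4}$. Its position has $r$ choices, and its value is determined by $l$ and the other indices. These terms therefore sum to at most

$$\frac{Z}{k^4}\sum_{r\ge1}\sum_{l>\kappa-r}\frac{\gamma^rN^{r-1}}{(r-1)!}\,p(l)(l+r)^4q^{l+r}=\frac{\gamma Ze^{\gamma N}}{k^4}\,\mathrm E\big[(Y+1)^4q^{Y+1};\,Y+1>\kappa\big],$$

where $Y$ is Poisson with mean $\gamma(f+N)$. We have $\mathrm E[(Y+1)^8q^{2Y+2}]=O(\gamma^8)$. Since $f<\epsilon$, the Chernoff bound makes $\mathrm P(Y+1>\kappa)$ exponentially small in $\gamma$. By the Cauchy–Schwarz inequality, the positive terms with $r\ge1$ sum to at most

$$k^{-4}e^{-\gamma(I+c)}\tag{16}$$

for a constant $c>0$, all $k$ and all large $\gamma$. We now distinguish three ranges of $k$.

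If $k\le\kappa$, no term of (13) is positive.

If $\kappa<k\le\kappa+\gamma^{1/3}$, consider the term with $r=1$ and $i_1=\lfloor(\epsilon-f)\gamma\rfloor$. It has $l=f\gamma+O(\gamma^{1/3})$, so that $p(l)\sim(2\pi f\gamma)^{-1/2}$ and $q^{l+1}\to e^f$, uniformly in $k$. By (5) and (15), this term is at most $-(1+s+o(1))A$. The term $r=0$ is at most $A$, and (16) is $o(A)$. Hence $D_k<0$.

If $k>\kappa+\gamma^{1/3}$, consider the terms with $r=1$ and $l\le(f+\epsilon)\gamma/2$. In each of them, $k-l\ge2$, $\nu_{k-l}\ge\gamma^{-2}e^{-\gamma I}k^{-4}$, and $e^\epsilon-q^{l+1}$ exceeds a positive constant. The corresponding $p(l)$ sum to $1-o(1)$. These terms thus total at most $-c'\gamma^{-1}e^{-\gamma I}k^{-4}$ for a constant $c'>0$. By (14) and (16), the positive terms total

$$O\big(\gamma^{7/2}\rho^{\gamma^{1/3}}+e^{-c\gamma}\big)\,e^{-\gamma I}k^{-4}.$$

Hence $D_k<0$ for all such $k$ once $\gamma$ is large.

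*Step 3: variance of (5).* Differentiating $e^{\lambda W}$ gives $kb_k(\lambda)\ge\lambda f\,b_{k-1}(\lambda)$. If $m\le f\lambda$, it follows that $b_{m-i}(\lambda)/b_m(\lambda)\le m/(f\lambda)$ for $1\le i\le m$. By (2),

$$\phi-1\le W''(1)/f\le\{(1+s)C_\gamma+O(\gamma^{-2})\}e^{-\gamma I}.$$

This proves (i). Since $s$ is arbitrary, it also proves the upper bound in (ii).

*Step 4: the lower bound.* Let $\lambda=m/f$, let $W$ be $(\gamma,m)$-private, and put $\delta=\phi-1$. We may assume $\delta\le C_\gamma e^{-\gamma I}$. After rescaling $z$, we may also assume $\nu_1=f$. Take $k=k^*$, which is at most $m$ for large $\gamma$. The estimates below are uniform in $W$.

By exchangeability, $\phi$ is the expected size of the block containing a given element of $[m]$. That element is thus a singleton with probability at least $1-\delta$. As $\lambda\nu_1=m$,

$$1-i\delta\le\mathrm P(1,\dots,i\text{ are singletons})=\frac{m^i(m-i)!}{m!}\,\frac{b_{m-i}(\lambda)}{b_m(\lambda)}.$$

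Hence $b_{m-i}(\lambda)/b_m(\lambda)\ge(1-k\delta)(1-k^2/m)=1-o(1)$ for $i\le k$. By (2),

$$\Delta:=\frac1f\sum_{i=2}^ki(i-1)\nu_i\le(1+o(1))\,\delta.$$

Next, for all $2\le i\le k$,

$$\frac{f\gamma\,p(k-i)\,(e^\epsilon-q^{k-i+1})}{i(i-1)}\le(1+o(1))H.\tag{17}$$

Indeed, if $|k-i-f\gamma|\le\gamma^{2/3}$, then $i\sim(\epsilon-f)\gamma$, $q^{k-i+1}\to e^f$ and $p(k-i)\le(1+o(1))(2\pi f\gamma)^{-1/2}$. Otherwise, the Chernoff bound makes $p(k-i)$ smaller than any fixed power of $1/\gamma$.

In (13), the term $r=0$ equals $A$. By (17), the terms with $r=1$ sum to at least $-(1+o(1))H\Delta$. The terms with $r\ge2$ sum to at least $-e^\epsilon\sum_{r\ge2}(\gamma f\Delta)^r/r!$, whose modulus is $O(\gamma^2e^{-2\gamma I})=o(A)$. Thus $D_k\le0$ forces $\Delta\ge(1-o(1))A/H$. By (15), $\delta\ge(1-o(1))C_\gamma e^{-\gamma I}$. □

### Proof of Theorem 3

Let $W$ be $(\gamma,m)$-private. By Theorem 1, the number $K$ of blocks satisfies

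$$\mathrm E(1+1/\lambda)^K=R_m(\lambda)\le e^\epsilon.$$

Jensen's inequality gives $\mathrm EK\le\epsilon/\log(1+1/\lambda)$. For each integer $d\ge0$, summing $(|A_a|-d)(|A_a|-d-1)\ge0$ over the blocks gives $\phi\ge2d+1-d(d+1)\mathrm EK/m$. This proves (6), and hence $\liminf_m\Phi(m,m/f,\gamma)\ge g(f/\epsilon)$.

For the upper bound, fix $0<a<\min\{f,\epsilon\}$. Let $U$ be the series (5) with $s=1$ and with $a$ in place of $f$. It is $\gamma$-private for large $\gamma$, and its radius of convergence is $1$. Since $U'(1)>a$, there is $t\in(0,1)$ with $tU'(t)=a$. By (12),

$$\limsup_m\Phi(m,m/f,\gamma)\le g(f/a)+fU''(1)/a^2.$$

The last term vanishes as $\gamma\to\infty$. Finally let $a\uparrow\min\{f,\epsilon\}$, so that $g(f/a)\to g(f/\epsilon)$. □

### Proof of Theorem 4

Since $1+1/\beta\ge e^\theta>1$, the coefficients in (8) are nonnegative. Induction on the degree shows that $T\in\mathcal S$. From $\gamma e^\epsilon=(\gamma+1)e^\theta$ we obtain, for every $W\in\mathcal S$,

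$$\frac d{dz}\left\{e^{\epsilon+\gamma W}-e^{(\gamma+1)W}\right\}=(\gamma+1)(e^\theta-1)\,e^{(\gamma-\beta)W}\,(G\circ W)'.\tag{18}$$

Condition (4) says that the left side has nonnegative coefficients up to degree $m-1$. For $W=T$ we have $(G\circ W)'=1$, and $\gamma\ge\beta$. Hence $T$ is $\gamma$-private, and so is $T\circ V$ by Lemma 2.

Under (7) we have $\beta=\gamma$. If $W$ is $(\gamma,m)$-private, (18) then shows that $G\circ W$ has nonnegative coefficients up to degree $m$. Its truncation $V$ at that degree has linear coefficient $\nu_1>0$, so $V\in\mathcal S$. Since $W=T\circ(G\circ W)$, the series $W$ and $T\circ V$ agree up to degree $m$. □

### Proof of Theorem 5

The function $G$ is entire, with $G'>0$ on $[0,\theta)$. Its inverse is therefore analytic along $[0,G(\theta))$. By Pringsheim's theorem, a series with nonnegative coefficients and finite radius of convergence is singular at that radius. Hence $T$ converges on $[0,G(\theta))$ and equals this inverse there. At $t=G(u)$, differentiation gives

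$$tT'(t)=x(u),\qquad t^2T''(t)=x(u)^2h(u).\tag{19}$$

The upper bound now follows from (12) with $U=T$.

Assume (7), and let $W$ be $(\gamma,m)$-private. Coefficients beyond degree $m$ do not affect $\phi$, so by Theorem 4 we may take $W=T\circ V$. Write $\tau_i=i!\,[z^i]T$ and $v_i=i!\,[z^i]V$. Faà di Bruno's formula states that

$$w_i=\sum\tau_r\,v_{|E_1|}\cdots v_{|E_r|},$$

where the sum runs over all partitions $\{E_1,\dots,E_r\}$ of $[i]$.

Insert this formula for each block of the Gibbs partition. We obtain a joint law of that partition and a refinement of it. Given that the refinement has parts $E_1,\dots,E_L$, a grouping of these parts into $K$ groups of sizes $r_1,\dots,r_K$ has probability proportional to $\lambda^K\prod_a\tau_{r_a}$. This is the Gibbs partition of $[L]$ for the series $T$. By (2) and exchangeability, two given parts lie in the same block with probability

$$\omega_L=\frac{\phi(L,\lambda,T)-1}{L-1},$$

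where we set $\omega_1=0$. The conditional expectation of $m^{-1}\sum_a|A_a|^2$ is therefore

$$(1-\omega_L)\frac1m\sum_{i=1}^L|E_i|^2+\omega_Lm.$$

Apply (10) to the size of a uniformly chosen part, and minimize over $L$. We arrive at a bound that no longer involves $V$:

$$\Phi(m,\lambda,\gamma)\ge\min_{L\in[m]}\big\{(1-\omega_L)\,g(m/L)+\omega_Lm\big\}.\tag{20}$$

Let $L=L_m$ attain this minimum. Every subsequence has a further subsequence along which $L/\lambda$ tends to some $\xi\in[0,f]$.

If $\xi=0$, the right side of (20) diverges, because it is a weighted mean of $g(m/L)$ and $m$.

If $\xi>0$, write $\xi=x(u)$. Lemma 1 and (19) give $\phi(L,\lambda,T)\to1+\xi h(u)$. Hence $\omega_L\to0$ and $\omega_Lm\to fh(u)$. The right side of (20) then tends to $g(f/\xi)+fh(u)\ge\Psi(f)$.

In both cases the limit is at least $\Psi(f)$, so $\liminf\Phi\ge\Psi(f)$. □

### Proof of Corollary 2

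Here $\theta=1$. The series $Q$ is the tree function. It satisfies $Q=ze^Q$, has radius of convergence $1/e$, and maps $[0,1/e)$ onto $[0,1)$. Thus $zQ'=Q/(1-Q)$, which equals $f$ at the point $z_0<1/e$ where $Q(z_0)=u:=f/(1+f)$. Lemma 1 gives

$$\lim\phi(m,\lambda,Q)=(1-u)^{-2}=(1+f)^2.$$

Let $V=G\circ Q$, so that $Q=T\circ V$. This series converges for $|z|<1/e$, and for every $k\ge1$,

$$(e-1)\,k!\,[z^k]V=e(\beta+k)^{k-1}-(\beta+1+k)^{k-1}>0.$$

Hence $V(z_0z)=G(u)\,\mathrm Ez^X$ for a variable $X$ that takes every positive integer value with positive probability. The chain rule gives $x(u)\,\mathrm EX=f$, and in particular $x(u)\le f$. By (11), (19) and the strict case of (10),

$$(1+f)^2=\frac{\mathrm EX^2}{\mathrm EX}+fh(u)>g\!\left(\frac f{x(u)}\right)+fh(u)\ge\Psi(f).$$

Finally, (7) holds exactly when $\epsilon-1\ge\epsilon/2$. □
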